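# A Hadamard Inequality for Sign Recovery in Screening Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stallrich et al. (2023) rank screening designs by the probability that the lasso recovers the sign of every effect. Their results favor orthogonal columns when effect directions are unknown and positively correlated columns when they are known. We ask what happens when the analysis is optimized together with the design. For independent effects with arbitrary priors, we prove that no design and no analysis can beat thresholding on an orthogonal design, at any signal strength. Under known signs, small positive correlations let the ordinary lasso reach this bound asymptotically, by imitating a one-sided threshold. For effects of a common magnitude, the logarithmic loss in a design's best recovery probability equals its Bayesian $D$-criterion, up to constant factors that depend on neither the run size nor the number of factors. Near orthogonality we identify the exact constant. We also find the exact worst-case efficiency of orthogonality when the number of active factors is fixed.

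*Keywords:* Bayesian $D$-optimality; $E(s^2)$-criterion; Gaussian interpolation; Lasso; Supersaturated designs

## 1 Introduction

A screening experiment succeeds when it reveals which of $p$ factors are active and in which direction each one acts. The chance of success depends on the design and on the analysis. If designs are compared under one fixed analysis, the winner may be more informative, or it may only compensate for a weakness of that analysis. This paper separates the two possibilities.

Consider the model $y=\beta_0\mathbf 1+X\beta+e$, where $X$ is $n\times p$ with entries $\pm1$ and $e\sim N(0,I)$. The target is $z=\operatorname{sign}(\beta)$. We treat $\beta_0$ as known, which can only help the analyst and makes no difference for a balanced design. Absorbing $\sqrt n$ into $\beta$ gives
$$y=F\beta+e,\qquad C=F^TF,\qquad C_{jj}=1 .$$
For a balanced design, $C$ is the correlation matrix of the columns. We allow any real $F$ with unit columns, of any rank. The lasso minimizes $\frac12\|y-F\beta\|^2+\lambda\|\beta\|_1$. We write $g$ for the standard Normal density in any dimension and $G$ for the univariate distribution function.

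### 1.1 Background and Open Problems

Stallrich et al. (2023) average the lasso's sign recovery probability over supports of size $k$, with effects of magnitude $b$. Their criterion is $\Phi_\lambda(C\mid k,b)$ for known signs and $\Phi^\pm_\lambda(C\mid k,b)$ for random signs, and $\Phi^\pm_{\max}$ is the latter's maximum over $\lambda$. For $C=(1-c)I+c\mathbf 1\mathbf 1^T$ and suitable $\lambda$, they show that $c=0$ is a local maximum of $\Phi^\pm_\lambda$ and that some $c>0$ improves $\Phi_\lambda$. They conjecture global versions and show that log concavity, the usual route to such results, fails. Young et al. (2023) use recovery probabilities to compare screening designs, and Han et al. (2026) carry positive correlations into sequential screening.

Two questions appear not to have been raised:

1. If the design and analysis are chosen together, can correlated columns ever beat orthogonal ones, even with known signs?
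2. Which function of $C$ measures what a design loses under its best analysis?

We study them for independent effects, as is customary in Bayesian screening (Box and Meyer, 1986).

The standard argument for arbitrary designs reveals all effects but one to the analyst. It shows that each factor is misclassified at least as often as under orthogonality. This is the single-user bound of multiuser detection (Verdú, 1998), and it underlies the Hamming risk bound of Ji and Jin (2012). If $r_j$ is the best success probability for factor $j$ alone, the argument bounds the probability of complete recovery by $\min_j r_j$. An orthogonal design achieves only $\prod_jr_j$. The gap leaves room for a correlated design to win by making its errors coincide.

The closest mathematical work is Mourtada (2023), on the Wills functional, the integral of a maximum of Gaussian translates. He proves a Slepian-type comparison theorem and inequalities for Minkowski sums and dilations. Our Lemma 1 is a comparison of that type. We claim no novelty for its equal-weight endpoint case, which is submultiplicativity under Minkowski sums. We also borrow the duplicate-variable device of correlation inequalities (Ginibre, 1970) and the matching of thresholds in monotone decision problems (Karlin and Rubin, 1956; Lehmann, 1988). Shift inequalities such as (2) below were studied by Bobkov (1999).

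### 1.2 Contributions and Overview

Section 2 answers the first question by replacing $\min_jr_j$ with the sharp bound $\prod_jr_j$. Section 3 answers the second with a determinant formula. Section 4 explains what positive correlations do for the lasso, and Section 5 summarizes. All proofs follow the references.

## 2 Exact Optimality of Orthogonal Designs

Let $\beta_1,\dots,\beta_p$ be independent. For any matrix $F$, with $Q=F^TF$, the largest sign recovery probability over all analyses is
$$R(Q)=\int\max_{z'}E\big[1\{z=z'\}\,g(y-F\beta)\big]\,dy. \tag{1}$$
It depends only on $Q$, because $F^Ty\sim N(Q\beta,Q)$ is sufficient. Let $r_j(q)$ be the same quantity for factor $j$ alone, based on one $N(\sqrt q\,\beta_j,1)$ observation.

### 2.1 Arbitrary independent priors

The first lemma moves the summands of a signal gradually into orthogonal subspaces.

**Lemma 1.** *Let $\mathcal T_1,\dots,\mathcal T_m\subset\mathbb R^d$ be finite sets with positive weight functions $w_j$. For $v\in\prod_j\mathcal T_j$, put $w(v)=\prod_jw_j(v_j)$ and*
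$$\mu_s(v)=\Big(\sqrt s\sum_jv_j,\ \sqrt{1-s}\,v_1,\ \dots,\ \sqrt{1-s}\,v_m\Big).$$
*Then $W(s)=\int\max_v w(v)g(y-\mu_s(v))\,dy$ is nonincreasing on $[0,1]$.*

Call a probability density $h$ *semi-log-convex* if $\log h(y)+\|y\|^2/2$ is finite and convex. The normalized integrand of (1) has this property. The next lemma says that a shift is at least as hard to detect under such noise as under Gaussian noise.

**Lemma 2.** *Let $h$ be semi-log-convex and $u$ a vector of length $\rho$. Put $L_u(y)=h(y-u)/h(y)$ and $\xi_u=-u^T\nabla\log h$, and let $Z\sim N(0,1)$.*

*(a) For every convex $\chi\ge0$, $E_h\chi(L_u)\le E\chi(e^{\rho Z-\rho^2/2})$. For every measurable $B$,*
$$\int_Bh(y-u)\,dy\le G\Big(G^{-1}\Big(\int_Bh\Big)+\rho\Big). \tag{2}$$

*(b) $E_h\xi_u=0$, $E_h\xi_u^2\le\rho^2$, $E_h\xi_u^4\le3\rho^4$, and $E_h|L_u-1-\xi_u|\le\rho^2$.*

The main result has the form of Hadamard's determinant inequality.

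**Theorem 1.** *For arbitrary independent priors and every positive semidefinite $Q$,*
$$R(Q)\le\prod_{j=1}^pr_j(Q_{jj}),$$
*with equality when $Q$ is diagonal. In particular, $R(C)\le R(I)$ for every correlation matrix $C$. The same holds if $z_j$ records which cell contains $\beta_j$ in any finite partition of $\mathbb R$ into intervals.*

Single points count as intervals. The last statement covers small nonzero effects that are to be classified as inactive. Stallrich et al. (2023) list this setting, and priors on magnitudes, as future work.

**Corollary 1.** *Suppose the effects have a common prior with $1/2\le P(\beta_j=0)<1$. If the prior is symmetric, the lasso with $C=I$ and a suitable $\lambda$ maximizes the sign recovery probability over all designs and analyses. If the prior is supported on $[0,\infty)$, the nonnegative lasso with $C=I$ does so.*

For example, let each factor be active with probability $\epsilon\le1/2$, with effect $\pm b$. Then, for every $b$, the identity matrix globally maximizes
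$$\max_\lambda\sum_k\binom pk\epsilon^k(1-\epsilon)^{p-k}\,\Phi^\pm_\lambda(C\mid k,b).$$
With $n=9$, $p=10$, $\epsilon=0.3$ and effects of one error standard deviation, we have $b=3$. The bound $R(I)$ is then about $0.44$ for unknown signs and $0.54$ for known signs.

**Remark 1** Orthogonality is not best for every loss. Let $p=2$, with independent effects equally likely to be $\pm b$. Under $C=I$, every analysis gets both signs wrong with probability at least $G(-b)^2$. With two identical columns $f$, reporting $\operatorname{sign}(f^Ty)$ for both effects does so with probability $G(-2b)/2$, which is smaller for large $b$.

### 2.2 A fixed number of active factors

Fixing $k$ makes the effects dependent. Theorem 1 still determines exactly how much a design can gain from that dependence.

**Corollary 2.** *For $2\le k<p$,*
$$\inf_{b>0}\ \inf_C\ \frac{\Phi^\pm_{\max}(I\mid k,b)}{\Phi^\pm_{\max}(C\mid k,b)}=\binom pk\Big(\frac kp\Big)^k\Big(1-\frac kp\Big)^{p-k},$$
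*where $C$ ranges over all $p\times p$ correlation matrices.*

By Stirling's formula, the right side has order $\{k(1-k/p)\}^{-1/2}$. The proof approaches the infimum with a design of rank $k$ and $b\to0$.

## 3 The Cost of Correlated Columns

In this section the effects are independent and equal $b,0,-b$ with probabilities $\pi_+,\pi_0,\pi_-$. We assume $\pi_+>0$ and $\pi_0\ge\max(\pi_+,\pi_-)$. Known signs correspond to $\pi_-=0$ and unknown signs to $\pi_-=\pi_+$. Write $r$ for the common function $r_j$. At $q=1$ the best one-factor rule has cut points $\lambda_+$ and $-\lambda_-$, where
$$\lambda_\pm=b/2+b^{-1}\log(\pi_0/\pi_\pm).$$
Define
$$\theta=\frac{2r'(1)}{r(1)}=\frac{b\,\pi_0\{g(\lambda_+)+g(\lambda_-)\}}{r(1)} .$$
Section 6.5 shows that $0<\theta<1$. We compare the two quantities
$$\mathcal L(C)=\log\frac{R(I)}{R(C)},\qquad D(C)=-\log\det\{(1-\theta)I+\theta C\}.$$
Among balanced designs, minimizing $D$ is the Bayesian $D$-criterion of DuMouchel and Jones (1994), applied to supersaturated designs by Jones et al. (2008). That criterion comes from a Gaussian prior, whose variance here is $\theta/\{n(1-\theta)\}$ in the original units.

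**Theorem 2.** *There is a constant $K$, depending only on $(b,\pi_+,\pi_-)$, such that the following hold for every $p$ and every $p\times p$ correlation matrix $C$.*

*(a) $R((1-s)I+sC)$ is nonincreasing in $s\in[0,1]$.*

*(b) $K^{-1}D(C)\le\mathcal L(C)\le KD(C)$. In particular, $I$ is the unique maximizer of $R$.*

*(c) If the smallest eigenvalue of $C$ is at least $1-\eta$, then*
$$\big|\mathcal L(C)-\tfrac12D(C)\big|\le K\eta^{1/3}D(C).$$

Thus, as $\eta\to0$,
$$R(C)=R(I)\,\det\{(1-\theta)I+\theta C\}^{1/2+o(1)},$$
uniformly in $p$ and with no restriction on the largest eigenvalue. The determinant appears because removing a factor acts on $R$ like one step of Gaussian elimination. Put $a=1/\theta-1$.

**Lemma 3.** *Let $Q=\begin{pmatrix}q&c^T\\c&Q'\end{pmatrix}\succeq(1-\eta)I$, with scalar $q\le1$ and $\eta\le1/4$. Then*
$$\log R(Q)=\log r(q)+\log R\Big(Q'-\frac{cc^T}{a+q}\Big)+O(\eta^{1/3}\|c\|^2),$$
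*where the implied constant depends only on the prior.*

Theorem 2 also gives the price of supersaturation.

**Corollary 3.** *For some $\kappa>0$ depending only on the prior, every balanced design with $p\ge n$ satisfies*
$$R(C)\le e^{-\kappa(p-n+1)}R(I).$$
*A design attaining the $E(s^2)$ lower bound of Nguyen (1996) and Tang and Wu (1997) has $\mathcal L$ within a factor $K^2$ of the minimum over balanced designs of its size.*

**Remark 2** If $\|C-I\|_{\rm op}\to0$, part (c) gives $\mathcal L(C)\sim\frac12\theta^2\sum_{i<j}C_{ij}^2$. So $E(s^2)$ measures the leading loss whether or not the signs are known. It is not a valid measure globally. For a fixed common correlation in $(0,1)$, $\mathcal L$ has order $p$, while the sum of squares has order $p^2$.

## 4 Positive Correlations under Known Signs

Now let $\pi_+=\epsilon\le1/2$ and $\pi_-=0$. By Theorem 2, every $C\neq I$ is strictly worse than $I$ when each receives its best analysis. The ordinary lasso, however, ignores the sign information: on an orthogonal design it selects inactive factors from both tails. A small common correlation removes that loss.

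**Theorem 3.** *Let $(p,\epsilon,b)$ vary in any way such that $\bar k=p\epsilon\to\infty$. Define $\gamma$, $c$ and $\lambda$ by*
$$\gamma=\frac c{1-c}=\bar k^{-3/4}\lambda_+^{-2},\qquad\lambda=\sqrt{1-c}\,(1+\bar k\gamma)\lambda_+ .$$
*With $C=(1-c)I+c\mathbf 1\mathbf 1^T$, the ordinary lasso recovers $z$ with probability $R(I)-o(1)$. It is therefore within $o(1)$ of the optimum over all designs and analyses.*

The proof shows the mechanism. Shrinking the active effects leaves a positive residual in the direction shared by all columns. This pushes the lower selection threshold outward while $\lambda$ holds the upper one near $\lambda_+$, so the lasso acts as a one-sided rule.

## 5 Summary

1. **A sharp bound for every design and analysis.** With independent effects, thresholding on an orthogonal design is exactly optimal for sign recovery.
2. **The exact worst case for fixed $k$.** Under $\Phi^\pm_{\max}$, the worst-case efficiency of orthogonality is a binomial probability.
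3. **A criterion for the loss.** Under three-point priors, the loss is equivalent to the Bayesian $D$-criterion, uniformly in $n$ and $p$.
4. **An explanation of positive correlations.** They lower the best attainable recovery probability, but let the ordinary lasso use sign information asymptotically in full.

Three limitations remain. The constant $K$ depends on the prior, so Theorem 2 is not uniform as effects become rarer or stronger. Theorem 3 concerns an ideal correlation matrix and does not construct a two-level design. Finally, we do not determine the maximizer of $\Phi^\pm_{\max}$ at a given $k$ and $b$.

## 6 Proofs

### 6.1 Proof of Lemma 1

For a standard Normal vector $Z$, put
$$x_v=\log w(v)+Z^T\mu_s(v)-\tfrac12\|\mu_s(v)\|^2,$$
so that $W(s)=E\max_ve^{x_v}$. For $\alpha>1$, let $H=(\sum_ve^{\alpha x_v})^{1/\alpha}$ and $p_v=e^{\alpha x_v}/H^\alpha$. As a function of $x$,
$$\partial_vH=Hp_v,\qquad\partial_v\partial_{v'}H=H\{\alpha p_v1_{v=v'}-(\alpha-1)p_vp_{v'}\}.$$
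The covariance $\Sigma_{vv'}=\mu_s(v)^T\mu_s(v')$ of $x$ is affine in $s$, and the mean of $x_v$ has derivative $-\dot\Sigma_{vv}/2$. Gaussian integration by parts gives, for $0<s<1$,
$$\frac d{ds}EH=\frac{\alpha-1}2E\Big[H\Big(\sum_vp_v\dot\Sigma_{vv}-\sum_{v,v'}p_vp_{v'}\dot\Sigma_{vv'}\Big)\Big]=\frac{\alpha-1}4E\Big[H\sum_{v,v'}p_vp_{v'}\Gamma(v,v')\Big],$$
where
$$\Gamma(v,v')=\frac d{ds}\|\mu_s(v)-\mu_s(v')\|^2=\sum_{i\ne j}(v_i-v_i')^T(v_j-v_j').$$

Fix $Z$, and group the pairs $(v,v')$ into orbits under the swaps $v_j\leftrightarrow v_j'$. Swaps preserve $w(v)w(v')$, $\mu_s(v)+\mu_s(v')$ and $\sum_j\|v_j-v_j'\|^2$. By the parallelogram law, $p_vp_{v'}$ is therefore proportional to $e^{-\alpha s\Gamma/4}$ on each orbit. A swap reverses the sign of $v_j-v_j'$, so $\Gamma$ sums to zero over each orbit. Since $\Gamma e^{-\alpha s\Gamma/4}\le\Gamma$ for every real $\Gamma$, each orbit contributes at most zero.

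Thus $EH$ is nonincreasing in $s$. Let $\alpha\to\infty$. ∎

### 6.2 Proof of Lemma 2

Assume $u\ne0$. Take supporting hyperplanes of $\log(h/g)$ at a countable dense set of points. This gives $h(y)=\sup_iw_ig(y-m_i)$ for some weights $w_i>0$ and centers $m_i$.

Apply $W(1)\le W(0)$ to two sets: the first $N$ centers with weights $w_i$, and $\{u,0\}$ with weights $1$ and $\kappa>0$. Monotone convergence as $N\to\infty$ yields
$$E_h\max(L_u,\kappa)\le E\max(e^{\rho Z-\rho^2/2},\kappa).$$
Both variables are positive with mean one, so these inequalities are equivalent to the convex ordering in (a).

For (2), write $\int_Bh=G(x)$. The cases $x=\pm\infty$ are trivial. Otherwise take $\kappa=e^{-\rho x-\rho^2/2}$, which gives
$$\int_Bh(y-u)\,dy\le\kappa G(x)+E_h(L_u-\kappa)_+\le\kappa G(x)+E(e^{\rho Z-\rho^2/2}-\kappa)_+=G(x+\rho).$$

For (b), $(L_{tu}-1)/t\to\xi_u$ almost everywhere as $t\to0$. These quotients have mean zero. By (a), their second and fourth moments have upper limits at most $\rho^2$ and $3\rho^4$. Uniform integrability and Fatou's lemma give the first three claims.

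Convexity of $\log(h/g)$ gives $L_u-1\ge\log L_u\ge\xi_u-\rho^2/2$. Hence $L_u-1-\xi_u+\rho^2/2$ is nonnegative with mean $\rho^2/2$, which proves the last claim. ∎

### 6.3 Proof of Theorem 1

For diagonal $Q$, the integral (1) factorizes. In general, write $F=(f\mid F')$, $Q'=F'^TF'$ and $\rho=\|f\|$. By induction it suffices to show $R(Q)\le r_1(\rho^2)R(Q')$. Put
$$h(y)=R(Q')^{-1}\max_{z'}E\big[1\{z_{-1}=z'\}\,g(y-F'\beta_{-1})\big].$$
Each nonzero term in the maximum, divided by $g(y)$, is a finite Laplace transform and so is log convex. Hence $h$ is a semi-log-convex density, as are its translates.

Let $P_t$ have density $h(y-tf)$. By independence of the effects, any analysis $\hat z$ satisfies
$$P(\hat z=z\mid\beta_1=t)\le R(Q')\,P_t\{\hat z_1=z_1(t)\}. \tag{3}$$

Label the intervals for factor 1 as $1,\dots,m$ from left to right, with cut points $t_1\le\dots\le t_{m-1}$. Let $T\sim N(t\rho,1)$ under $P_t^*$. Choose $s_l\in[-\infty,\infty]$ such that $P^*_{t_l}(T>s_l)=P_{t_l}(\hat z_1>l)$. Applying (2) to $\{\hat z_1>l\}$ and to its complement gives
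$$\begin{aligned}P_t(\hat z_1>l)&\le P_t^*(T>s_l)&&\text{for }t\ge t_l,\\P_t(\hat z_1>l)&\ge P_t^*(T>s_l)&&\text{for }t\le t_l.\end{aligned} \tag{4}$$
The thresholds are ordered, because
$$P^*_{t_l}(T>s_l)\le P_{t_l}(\hat z_1>l-1)\le P^*_{t_l}(T>s_{l-1}).$$
Set $s_0=-\infty$ and $s_m=\infty$. For $t$ in interval $l$, (4) gives
$$P_t(\hat z_1=l)\le P_t^*(s_{l-1}<T\le s_l).$$
The right side is the success probability of one fixed rule in the one-factor experiment. Its prior average is at most $r_1(\rho^2)$, so averaging (3) completes the proof. ∎

### 6.4 Proofs of Corollaries 1 and 2

Under $C=I$, the best analysis treats each $T_j=(F^Ty)_j$ separately. For a symmetric prior $\pi$, it reports $\operatorname{sign}(T_j)$ when
$$\int_{t>0}e^{|T_j|t-t^2/2}\,\pi(dt)>\pi(\{0\}),$$
and reports zero otherwise. This condition is $|T_j|>\lambda$ for some $\lambda>0$, which is the lasso's rule. For a prior on $[0,\infty)$, replace $|T_j|$ by $T_j$ to obtain the nonnegative lasso. Theorem 1 now gives Corollary 1.

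For Corollary 2, denote the claimed value by $B$. We have $\Phi^\pm_\lambda(I\mid k,b)=A^kN^{p-k}$, where $A=G(b-\lambda)$ and $N=2G(\lambda)-1$. A maximizing $\lambda\in(0,\infty)$ satisfies
$$k\,g(b-\lambda)/A=2(p-k)g(\lambda)/N .$$
At this $\lambda$, define $\epsilon\in(0,1)$ and $r_0>0$ by
$$\epsilon=\frac{kr_0}{pA},\qquad1-\epsilon=\frac{(p-k)r_0}{pN}.$$
Then $\frac\epsilon2g(b-\lambda)=(1-\epsilon)g(\lambda)$. So $\lambda$ is the best threshold for the prior with masses $\epsilon/2,1-\epsilon,\epsilon/2$ at $b,0,-b$. Its success probability is $\epsilon A+(1-\epsilon)N=r_0$.

Apply Theorem 1 to this prior, keeping only supports of size $k$:
$$r_0^p\ge\binom pk\epsilon^k(1-\epsilon)^{p-k}\Phi^\pm_{\max}(C\mid k,b)=B\,r_0^p\,\frac{\Phi^\pm_{\max}(C\mid k,b)}{\Phi^\pm_{\max}(I\mid k,b)} .$$
Hence the infimum is at least $B$.

For the reverse inequality, take $p$ generic unit columns in $\mathbb R^k$. For columns in general position, the lasso solution is unique and has at most $k$ nonzero entries (Tibshirani, 2013). Suppose $b=0$. As $\lambda\to0$ the fitted vector tends to $y$, which almost surely lies in no span of $k-1$ columns. So the lasso selects exactly $k$ factors with probability tending to one. It then matches an independent uniform signed support with probability tending to $2^{-k}\binom pk^{-1}$. By continuity in total variation,
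$$\liminf_{b\to0}\Phi^\pm_{\max}(C\mid k,b)\ge2^{-k}\tbinom pk^{-1}.$$
Meanwhile $A\to(1-N)/2$ uniformly in $\lambda$, so $\Phi^\pm_{\max}(I\mid k,b)\to2^{-k}(k/p)^k(1-k/p)^{p-k}$. The ratio therefore tends to $B$. ∎

### 6.5 Proof of Lemma 3

Let $t$ range over the support of the prior, with masses $\pi_t$. Then
$$r(q)=\int\max_t\pi_tg(x-t\sqrt q)\,dx=\sqrt q\int\max_t\pi_tg(\sqrt q(x-t))\,dx .$$
Because $\pi_0\ge\pi_\pm$, each $t$ attains the maximum on an interval with nonempty interior, whose finite endpoints are smooth in $q$. So $r$ is smooth. Differentiating the first integral gives the stated formula for $\theta$, which is positive. The second integral has a strictly negative derivative in $q$, so $\theta<1$.

Put $F=Q'^{1/2}$, $u=F^{-1}c$, $\rho=\|u\|$ and $\sigma^2=q-\rho^2$. As a Schur complement of $Q$, $\sigma^2\ge1-\eta$. Hence
$$\rho^2\le\eta,\qquad\rho^2\le\tfrac43\|c\|^2. \tag{5}$$
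With $\beta$ ranging over the values of the remaining effects, define
$$H(y)=\max_\beta\pi(\beta)g(y-F\beta),\qquad h=H/R(Q').$$
Let $\xi=\xi_u$ be as in Lemma 2, and put $J=E_h\xi^2\le\rho^2$. Set $\tau=1/(a+q)$, so that $\tau\le4/3$ and $\tau=\theta+O(\eta)$. We express both sides of the lemma in terms of $\rho^2-J$.

**Part 1: Adding a factor.** For $\ell=(\ell_t)\ge0$, let
$$\Psi(\ell,s)=\int\max_t\pi_t\ell_t\,g(x-t\sqrt s)\,dx .$$
The design $\begin{pmatrix}\sigma&0\\u&F\end{pmatrix}$ has Gram matrix $Q$, so
$$R(Q)/R(Q')=E_h\Psi\big((L_{tu})_t,\sigma^2\big).$$
The function $\Psi$ is Lipschitz in $\ell$. It is smooth near $\{\mathbf 1\}\times[3/4,1]$, for the same reason as $r$. Its second-order Taylor expansion at $\ell=\mathbf 1$ therefore has remainder $O(\|\ell-\mathbf 1\|^3)$ for all $\ell\ge0$, uniformly in $s\in[3/4,1]$.

By Lemma 2, with norms taken under $h$,
$$\|L_{tu}-1\|_4=O(\rho),\qquad\|\xi\|_4=O(\rho),\qquad\|L_{tu}-1-t\xi\|_1=O(\rho^2).$$
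The inequality $\|\cdot\|_{4/3}\le\|\cdot\|_1^{2/3}\|\cdot\|_4^{1/3}$ gives $\|L_{tu}-1-t\xi\|_{4/3}=O(\rho^{5/3})$. Hölder's inequality then gives
$$E_h(L_{tu}-1)(L_{t'u}-1)=tt'J+O(\rho^{8/3}).$$
The linear Taylor terms have mean zero, so
$$E_h\Psi\big((L_{tu})_t,s\big)=r(s)+A(s)J+O(\rho^{8/3}),$$
where $A(s)$ depends on neither $h$ nor $u$.

This derivation applies to every semi-log-convex density and every $\rho\le1/2$. For $h=g$, the left side is $r(s+\rho^2)$ and $J=\rho^2$. Letting $\rho\to0$ identifies $A=r'$.

Now take $s=\sigma^2=q-\rho^2$. Then
$$R(Q)/R(Q')=r(q)-r'(\sigma^2)(\rho^2-J)+O(\rho^{8/3}).$$
Both $R(Q)/R(Q')$ and $r(q)$ are at least $\pi_0$, and $r'(\sigma^2)/r(q)=\tau/2+O(\eta)$. Taking logarithms and using (5),
$$\log R(Q)=\log r(q)+\log R(Q')-\tfrac\tau2(\rho^2-J)+O(\eta^{1/3}\rho^2). \tag{6}$$

**Part 2: Contracting the remaining design.** Let $S=(I-\tau uu^T)^{1/2}$ and
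$$\tilde H(y)=\max_\beta\pi(\beta)g(S(y-F\beta))=\max_\beta\pi(\beta)g(y-F\beta)\,e^{\tau\{u^T(y-F\beta)\}^2/2}.$$
The design $SF$ has Gram matrix $Q'-\tau cc^T$. A change of variables gives
$$R(Q'-\tau cc^T)=(1-\tau\rho^2)^{1/2}\int\tilde H. \tag{7}$$
The density $\tilde h=\tilde H/\int\tilde H$ is semi-log-convex. Let $\tilde\xi=-u^T\nabla\log\tilde h$ and $\tilde J=E_{\tilde h}\tilde\xi^2\le\rho^2$.

Almost everywhere, $\xi=u^T(y-F\beta)$ at the maximizer defining $H$, and $\tilde\xi=(1-\tau\rho^2)u^T(y-F\beta)$ at the maximizer defining $\tilde H$. Substituting each maximizer into the other maximum gives
$$\tilde H\ge He^{\tau\xi^2/2},\qquad H\ge\tilde H\exp\Big\{-\frac{\tau\tilde\xi^2}{2(1-\tau\rho^2)^2}\Big\}.$$
By Jensen's inequality,
$$\tfrac\tau2J\le\log\frac{\int\tilde H}{\int H}\le\tfrac\tau2\tilde J+O(\rho^4). \tag{8}$$

It remains to bound $\tilde J$ by $J$. Since $\tilde H\ge H$, (8) implies $\int|h-\tilde h|=O(\rho^2)$. Lemma 2(b) gives $\int|h(\cdot-u)-h-\xi h|\le\rho^2$, and likewise for $\tilde h$. Hence $\int|\xi h-\tilde\xi\tilde h|=O(\rho^2)$. Let $\zeta$ be $\tilde\xi$ clipped to $[-\rho^{2/3},\rho^{2/3}]$. Then
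$$J\ge\int(2\zeta\xi-\zeta^2)h=\int(2\zeta\tilde\xi-\zeta^2)\tilde h+O(\rho^{8/3})=\tilde J-E_{\tilde h}(\tilde\xi-\zeta)^2+O(\rho^{8/3}).$$
The last expectation is at most $\rho^{-4/3}E_{\tilde h}\tilde\xi^4\le3\rho^{8/3}$. So $\tilde J\le J+O(\rho^{8/3})$, and (7) and (8) yield
$$\log R(Q'-\tau cc^T)=\log R(Q')-\tfrac\tau2(\rho^2-J)+O(\rho^{8/3}).$$
Subtract this from (6) and use (5). ∎

### 6.6 Proofs of Theorem 2 and Corollary 3

Part (a) is Lemma 1 with $\mathcal T_j=\{tf_j\}$ and weights $\pi_t$, where $f_j$ is column $j$ of the design.

**Part (c) for $\eta\le1/4$.** Start from $Q_1=C$. Partition $Q_j$ into blocks $q_j,c_j,Q_j'$ as in Lemma 3, and set
$$Q_{j+1}=Q_j'-c_jc_j^T/(a+q_j).$$
Then $aI+Q_{j+1}$ is a Schur complement of $aI+Q_j$. It follows that every $Q_j\succeq(1-\eta)I$ and that $\prod_j(a+q_j)=\det(aI+C)$. Diagonal entries never increase, so $1-\eta\le q_j\le1$. Taking traces and summing gives
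$$\Delta:=\sum_j(1-q_j)=\sum_j\frac{\|c_j\|^2}{a+q_j}\ge\theta\sum_j\|c_j\|^2 .$$
Iterating Lemma 3,
$$\mathcal L(C)=\sum_j\log\frac{r(1)}{r(q_j)}+O(\eta^{1/3}\Delta)=\{\theta/2+O(\eta^{1/3})\}\Delta .$$
Also $D(C)=-\sum_j\log\{1-\theta(1-q_j)\}$ lies between $\theta\Delta$ and $\{\theta+O(\eta)\}\Delta$. This proves (c) for $\eta\le1/4$. For larger $\eta$ it will follow from (b), after enlarging $K$.

**Lower bound in (b).** Let $\mu_i$ be the eigenvalues of $C$. Put $C_s=(1-s)I+sC$ and $\omega(x)=x-\log(1+x)$. Since $\sum_i(\mu_i-1)=0$,
$$D(C_s)=\sum_i\omega\big(s\theta(\mu_i-1)\big). \tag{9}$$
For fixed $s\in(0,1]$, the ratio $\omega(s\theta(\mu-1))/(\sqrt\mu-1)^2$ extends to a positive continuous function on $[0,\infty]$. Therefore
$$D(C_s)\asymp\|C^{1/2}-I\|_F^2\asymp D(C), \tag{10}$$
with constants depending only on $s$ and $\theta$. Since $C_s\succeq(1-s)I$, we can fix a small $s$, depending only on the prior, for which (c) gives $\mathcal L(C_s)\ge D(C_s)/4$. By (a), $\mathcal L(C)\ge\mathcal L(C_s)$. Now apply (10).

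**Upper bound in (b).** In the orthogonal experiment $y=\beta+e$, let $E_*$ denote expectation conditional on success of the best rule. Under this conditioning the pairs $(\beta_j,e_j)$ remain independent and identically distributed. The density $h_1$ of $y_1$ becomes proportional to $\max_t\pi_tg(y_1-t)$, and $e_1=-(\log h_1)'(y_1)$. So $E_*e_1=0$ by Lemma 2(b).

Put $m=E_*\beta_1$, $\bar\beta=\beta-m\mathbf 1$ and $N=C^{1/2}-I$. For the design $C^{1/2}$, apply the same rule to
$$y-mN\mathbf 1=\beta+e+N\bar\beta .$$
By a Gaussian change of measure and Jensen's inequality, its success probability is
$$R(I)\,E_*\exp\big\{e^TN\bar\beta-\tfrac12\|N\bar\beta\|^2\big\}\ge R(I)\exp\big\{\operatorname{tr}(N)\,E_*(e_1\bar\beta_1)-\tfrac12\|N\|_F^2\,E_*\bar\beta_1^2\big\}.$$
Because $\operatorname{tr}C=p$, we have $\operatorname{tr}N=-\|N\|_F^2/2$. Thus $\mathcal L(C)=O(\|N\|_F^2)$, and (10) completes the proof of Theorem 2.

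For Corollary 3, a balanced design has at least $p-n+1$ zero eigenvalues. So (9) gives $D(C)\ge(p-n+1)\omega(-\theta)$, and the first claim follows from (b). The Nguyen–Tang–Wu bound is equivalent to $\operatorname{tr}C^2\ge p^2/(n-1)$, with equality exactly when $C$ has $n-1$ equal nonzero eigenvalues. By convexity of $\omega$, that spectrum minimizes $D$ among correlation matrices of rank at most $n-1$. Applying (b) twice gives the second claim. ∎

### 6.7 Proof of Theorem 3

Theorem 1 gives the upper bound $R(I)$. For the lower bound, pass to subsequences. There is nothing to prove if $R(I)\to0$, so assume $R(I)=r(1)^p$ is bounded away from zero. Then $p\{1-r(1)\}=O(1)$, where
$$1-r(1)=(1-\epsilon)G(-\lambda_+)+\epsilon\,G(\lambda_+-b).$$
In particular, $pG(-\lambda_+)=O(1)$ and $\lambda_+\to\infty$. Note also that $b\le2\lambda_+$.

Represent $F^Ty=C\beta+\sqrt{1-c}\,e+\sqrt c\,e_0\mathbf 1$, with $e_0,\dots,e_p$ independent standard Normal. Let $\mathcal A$ be the active set and $M=|\mathcal A|$. Define
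$$x_j=\sqrt{1-c}\,\beta_j+e_j,\qquad\lambda'=(1+\bar k\gamma)\lambda_+,\qquad T=\frac{\lambda'+\gamma\sum_{j\in\mathcal A}e_j-\sqrt\gamma\,e_0}{1+M\gamma}.$$
Take $\hat\beta_j=(x_j-T)/\sqrt{1-c}$ on $\mathcal A$ and $\hat\beta_j=0$ elsewhere. Substitution shows that $(F^Ty-C\hat\beta)_j/\sqrt{1-c}$ equals $\lambda'$ on $\mathcal A$ and $e_j+\lambda'-T$ off $\mathcal A$. Since $C$ is positive definite, the KKT conditions show that the lasso recovers $z$ whenever
$$x_j>T\quad(j\in\mathcal A),\qquad T-2\lambda'\le e_j\le T\quad(j\notin\mathcal A). \tag{11}$$

As $M$ is binomial with mean $\bar k$,
$$\lambda_+(T-\lambda_+)=O_P\big(\gamma\bar k^{1/2}\lambda_+^2+\gamma^{1/2}\lambda_+\big)=O_P(\bar k^{-1/4}).$$
Put $d=\bar k^{-1/8}/\lambda_+$. Then $|T-\lambda_+|\le d$ with probability tending to one. Eventually we also have $b-\sqrt{1-c}\,b\le2\lambda_+\gamma\le d$.

When $|T-\lambda_+|\le d$, the lower limit in (11) is at most $-\lambda_+-\bar k^{1/4}/\lambda_+$. The probability that some $e_j$ falls below this value is at most
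$$pG(-\lambda_+)\exp(-\bar k^{1/4})\to0 .$$
On the same event, the other conditions in (11) hold unless an inactive factor has $e_j>\lambda_+-2d$ or an active factor has $b+e_j\le\lambda_++2d$. These exceptions are independent across factors, and each has probability
$$(1-\epsilon)G(-\lambda_++2d)+\epsilon\,G(\lambda_+-b+2d)=\{1+o(1)\}\{1-r(1)\}.$$
Here we used $(\log G)'(x)\le1+|x|$, $|\lambda_+-b|\le\lambda_+$ and $d\lambda_+\to0$. Since $p\{1-r(1)\}=O(1)$, the probability of no exception is $r(1)^p-o(1)$. Hence (11) holds with probability at least $R(I)-o(1)$. ∎
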